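\documentclass[12pt, journal, onecolumn]{IEEEtran}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\hat}{\widehat}
\newcommand{\Hplug}{\hat H_{\mathrm{MLE}}}
\newcommand\brac[1]{\left[#1\right]}
\newcommand\paren[1]{\left(#1\right)}
\newcommand\norm[1]{\lVert #1\rVert_2}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{The Harmonic Entropy Estimator by the Method of Types:
A Short Proof of Minimax Optimality and Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

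\begin{abstract}
Entropy can be estimated at the parametric rate on an infinite alphabet when the probabilities decay fast enough.
Mesner proved that the harmonic entropy estimator attains the $L_2$-minimax rate $1/n$ when $p_j\lesssim j^{-2}$, and that it is asymptotically normal with the efficient variance $\var[\log p(X)]$ when $p_j=o(j^{-2})$.
His proof evaluates first, second, and mixed moments of harmonic-transformed multinomial counts.
We derive both theorems from one inequality, without computing the bias or the variance of the estimator.
The inequality comes from the method of types, with each type weighted by a product of geometric distributions.
It bounds the nonlinear part of the estimation error by a sum of i.i.d.\ variables plus a term with an exponential tail.
The proof is self-contained and gives explicit constants.
It also applies unchanged to the plug-in estimator, whose efficiency under $p_j=o(j^{-2})$ Mesner had conjectured.
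\end{abstract}

\section{Introduction}

The Shannon entropy of a discrete distribution $p$ is the mean of $-\log p(X)$.
An oracle who knew the probability of each observed symbol could estimate it by a sample average, whose risk and limit law are immediate.
A practical estimator replaces these probabilities by functions of the observed counts.
On an infinite alphabet new rare symbols never stop appearing, and the difficulty is to show that the replacement costs little.

Mesner~\cite{mesner} showed this for the harmonic entropy estimator and obtained two main results: minimax optimality for $p_j\lesssim j^{-2}$ (Theorem~\ref{thm:minimax}) and semiparametric efficiency for $p_j=o(j^{-2})$ (Theorem~\ref{thm:clt}).
Most of his work goes into the covariance of two harmonic-transformed counts, which requires exact multinomial identities, a dilogarithm evaluation, and a cancellation between remainder series.

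This paper gives a proof in which no such covariance appears.
The distance from the estimator to the oracle is controlled by the number of distinct symbols observed and by the Kullback--Leibler divergence of the empirical distribution from $p$.
Both are controlled in turn by the length of a code that describes each count with a geometric distribution.
The logarithm of a geometric probability is affine in the count, so this code length is a sum of i.i.d.\ terms, one for each sample point.
Both theorems follow from its mean and variance (Proposition~\ref{prop:oracle}).

\textbf{Notation}:
$\mathbf X_n=(X^{(1)},\dots,X^{(n)})$ is an i.i.d.\ sample from a distribution $p$ on $\N=\{1,2,\dots\}$, with $p_j=p(j)$, and $X$ is a generic draw.
The count of symbol $j$ is $m_j$, and $m^{(i)}:=m_{X^{(i)}}$.
The harmonic numbers are $J(m):=\sum_{k=1}^m 1/k$, with $J(0):=0$.
We write $H=H(p):=-\sum_j p_j\log p_j$, $\sigma^2:=\var[\log p(X)]$, and $\norm{Y}:=(\E Y^2)^{1/2}$.
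Logarithms are natural, $0\log 0:=0$, and $0^0:=1$.
Symbols with $p_j=0$ are omitted from sums and products.

\subsection{Background and Prior Work}

The plug-in estimator $\Hplug:=\frac1n\sum_i\log(n/m^{(i)})$ is asymptotically normal on a fixed finite alphabet~\cite{basharin}.
On countable alphabets, Antos and Kontoyiannis~\cite{antos} proved consistency and rates under power-law tails, and Hashino and Tsukuda~\cite{hashino} found the leading term of the bias under regular variation.
The harmonic estimator coincides with the estimator of Z.~Zhang~\cite{zhang2012}, by an identity of Sch\"urmann~\cite{schurmann}.
X.~Zhang~\cite{xzhang} gave an early sufficient condition for its asymptotic normality.

Normal laws on infinite alphabets were proved for the plug-in by Zhang and Zhang~\cite{zhangzhang}, and for its Miller--Madow and jackknife corrections by Chen et al.~\cite{chen}.
Yu and Miao~\cite{yumiao} added Berry--Esseen bounds.
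From this line of work we take the standard decomposition of the plug-in into the oracle average minus a divergence (see \cite[Eq.~(4.17)]{yumiao}).
Those proofs truncate the alphabet at a level $k_n=o(\sqrt n)$ and require $\sqrt n\sum_{j\ge k_n}p_j\log(1/p_j)\to0$.
No such level exists when $p_j\asymp 1/(j^2\log j)$ as $j\to\infty$, so they do not cover the whole class $p_j=o(j^{-2})$.

For the minimax upper bound alone, \cite[Prop.~D.2]{mesner} offers a second route through the Efron--Stein inequality.
That route still needs a separate bias analysis and a second-moment estimate for transformed binomial counts, and it does not give the limit law.

Our tools come from source coding.
The method of types~\cite{csiszar} bounds the empirical divergence on a finite alphabet by giving every count vector the same weight.
We use unequal weights.
Coding the counts one symbol at a time is an idea used by Yang and Barron~\cite{yangbarron} and by Acharya et al.~\cite{acharya}, who determined the order of the redundancy of power-law envelope classes by Poisson sampling.
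Products of geometric distributions are a known device for counting integer vectors~\cite{barvinok}, and our use of Markov's inequality is the usual ``no-hypercompression'' argument~\cite{grunwald}.
What we add is the observation that geometric weights with means $np_j$ reduce both of Mesner's theorems to facts about i.i.d.\ sums, with no truncation and no Poissonization.

\subsection{Main Results}

The harmonic estimator is
\begin{equation}
  \hat H:=\frac1n\sum_{i=1}^n\brac{J(n-1)-J\paren{m^{(i)}-1}}~.
\end{equation}
The class $\{p:p_j\lesssim j^{-2}\}$ of~\cite{mesner} is defined with a universal constant, which we display:
\begin{equation*}
  \mathcal P_C:=\{p: p_j\le Cj^{-2}\text{ for all }j\in\N\}~.
\end{equation*}
This class is empty for $C<6/\pi^2$ and has one member for $C=6/\pi^2$.
The first result is \cite[Thm.~I.1]{mesner}, with explicit constants, for every other value of $C$.\footnote{We do not assume that $p$ is decreasing.
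Since $H$ and $\hat H$ ignore labels, the upper bound and Theorem~\ref{thm:clt} hold whenever some relabeling of $p$ meets the hypothesis.
The lower bound uses only decreasing distributions.}

\begin{thm}[$L_2$-Minimax Risk]\label{thm:minimax}
Let $C>6/\pi^2$. For $n\ge(C-6/\pi^2)^{-2}$,
\begin{equation}
  \frac1{36n}
  \le\inf_f\sup_{p\in\mathcal P_C}\E_p\brac{(f(\mathbf X_n)-H(p))^2}
  \le\sup_{p\in\mathcal P_C}\E_p\brac{(\hat H-H(p))^2}
  \le\frac{400\,C}{n}~,
\end{equation}
where the infimum is over all estimators.
The last inequality holds for every $n\ge1$.
\end{thm}

The second result is \cite[Thm.~I.2]{mesner}.
We include in its statement the asymptotic linearity on which efficiency rests.
Define the oracle average $H^*:=-\frac1n\sum_{i=1}^n\log p(X^{(i)})$.

\begin{thm}[Semiparametric Efficiency]\label{thm:clt}
Suppose that $p_j=o(j^{-2})$.
Then $\sigma^2<\infty$, $\sqrt n\,\norm{\hat H-H^*}\to0$, and
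\begin{equation}
  \sqrt n\,(\hat H-H)\leadsto N(0,\sigma^2)~,
\end{equation}
where $\leadsto$ denotes weak convergence and $N(0,0)$ is the point mass at zero.
\end{thm}

\section{Risk Analysis by the Method of Types}\label{sec:risk}

Let $g(x):=\log(1+x)+x\log(1+1/x)$, with $g(0):=0$.
This is the entropy of the geometric distribution on $\{0,1,\dots\}$ with mean $x$.
It is continuous on $[0,\infty)$, and it is increasing because $g'(x)=\log(1+1/x)$.
Set
\begin{equation}
  B_n:=\sum_j g(np_j)~,\qquad
  v_n:=\sum_j p_j\log^2\paren{1+\frac1{np_j}}~.
\end{equation}
Both theorems rest on the following bound, which requires no tail condition.

\begin{prop}[Distance to the Oracle]\label{prop:oracle}
For every distribution $p$ and every $n\ge1$,
\begin{equation}\label{eq:oracle}
  \sqrt n\,\norm{\hat H-H^*}\le\frac{B_n}{\sqrt n}+\sqrt{v_n}+\sqrt{\frac2n}~.
\end{equation}
\end{prop}

We prove it in the next two subsections and estimate its right side in the third.

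\subsection{Reduction to the Empirical Divergence}

Let $K$ be the number of distinct symbols in the sample, and let
\begin{equation*}
  D:=\sum_j\frac{m_j}{n}\log\frac{m_j}{np_j}=H^*-\Hplug~.
\end{equation*}
As a Kullback--Leibler divergence, $D$ is nonnegative.

\begin{lem}\label{lem:sandwich}
For every sample, $\Hplug\le\hat H\le\Hplug+K/n$.
Consequently,
\begin{equation}\label{eq:sandwich}
  -nD\le n(\hat H-H^*)\le K~.
\end{equation}
\end{lem}

\begin{proof}
Since $\frac1{k+1}\le\log(1+\frac1k)\le\frac1k$, for $1\le m\le n$ we have
\begin{equation*}
  J(n-1)-J(m-1)-\log\frac nm
  =\sum_{k=m}^{n-1}\brac{\frac1k-\log\paren{1+\frac1k}}\in\brac{0,\frac1m}~.
\end{equation*}
Take $m=m^{(i)}$, average over $i$, and use $\sum_i1/m^{(i)}=K$.
This proves the first claim.
Substituting $\Hplug=H^*-D$ and using $D\ge0$ gives \eqref{eq:sandwich}.
\end{proof}

\subsection{A Geometric Code for the Counts}

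A \emph{type} is a possible value $a=(a_j)$ of the count vector $\mathbf m=(m_j)$, that is, a family of nonnegative integers indexed by the support of $p$ with sum $n$.
There are countably many types.
Give each the weight
\begin{equation}\label{eq:Q}
  Q(a):=\prod_j\frac1{1+np_j}\paren{\frac{np_j}{1+np_j}}^{a_j}~.
\end{equation}
This is the probability that a family of independent geometric variables with means $np_j$ equals $a$, so $\sum_aQ(a)\le1$.
The code length of the observed type is
\begin{equation}\label{eq:L}
  L:=-\log Q(\mathbf m)
  =\sum_j\log(1+np_j)+\sum_{i=1}^n\log\paren{1+\frac1{np(X^{(i)})}}~.
\end{equation}
The first sum is a constant, at most $n$, and the second has i.i.d.\ terms.

\begin{lem}\label{lem:code}
We have $K\le L$ and $\E\brac{e^{nD-L}}\le1$.
\end{lem}

\begin{proof}
Every factor in \eqref{eq:Q} is at most $1$, and a factor with $a_j\ge1$ is at most $np_j/(1+np_j)^2\le1/4$.
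Hence $L\ge K\log4\ge K$.

On the event $\mathbf m=a$ we have $e^{nD}=\prod_j(a_j/(np_j))^{a_j}$ and $e^{-L}=Q(a)$.
This event has probability $n!\prod_jp_j^{a_j}/a_j!$.
The powers of $p_j$ cancel, leaving
\begin{equation*}
  \E\brac{e^{nD-L}}
  =\sum_a\brac{n!\prod_j\frac{(a_j/n)^{a_j}}{a_j!}}Q(a)
  \le\sum_aQ(a)\le1~.
\end{equation*}
Here the bracket is at most $1$ because it is the probability of the type $a$ in $n$ draws from the distribution $a/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
We may assume that $B_n$ and $v_n$ are finite.
Let $T:=\max(nD-L,0)$.
Both $nD$ and $K$ are at most $L+T$, so \eqref{eq:sandwich} gives
\begin{equation}\label{eq:pathwise}
  n\,|\hat H-H^*|\le L+T~.
\end{equation}
By Lemma~\ref{lem:code} and Markov's inequality, $\P(T>t)\le e^{-t}$ for $t\ge0$, and so $\E T^2\le\int_0^\infty2te^{-t}\,dt=2$.
By \eqref{eq:L}, $\E L=B_n$ and $\var[L]\le nv_n$.
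Therefore $\norm{L+T}\le B_n+\sqrt{nv_n}+\sqrt2$.
Dividing by $\sqrt n$ gives \eqref{eq:oracle}.
\end{proof}

\subsection{Quadratically Decaying Tails}

The tail conditions enter only through two deterministic sums.

\begin{lem}\label{lem:tails}
Let $p\in\mathcal P_C$.
\begin{enumerate}
  \item[(a)] $\sigma^2$ and every $v_n$ are at most $26\,C^{2/3}$, and $v_n\to0$.
  \item[(b)] $B_n/\sqrt n\le2\pi\sqrt C$ for every $n$. If $p_j=o(j^{-2})$, then $B_n/\sqrt n\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Both $\sigma^2\le\sum_jp_j\log^2p_j$ and $v_n$ are at most $v_1$.
For $y\ge1$ we have $\log y\le(6/e)y^{1/6}$, hence $\log^2y\le5y^{1/3}$.
Since $1+1/p_j\le2/p_j$ and $\sum_{j\ge1}j^{-4/3}\le4$,
\begin{equation*}
  v_1\le5\cdot2^{1/3}\sum_jp_j^{2/3}\le26\,C^{2/3}~.
\end{equation*}
Each term of $v_n$ decreases to $0$ as $n\to\infty$, so $v_n\to0$ by dominated convergence.

(b) For $x>0$ and $j=\lceil x\sqrt n\,\rceil$ we have $np_j\le j^2p_j/x^2\le C/x^2$.
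As $g$ is increasing,
\begin{equation}\label{eq:integral}
  \frac{B_n}{\sqrt n}
  =\int_0^\infty g\paren{np_{\lceil x\sqrt n\,\rceil}}dx
  \le\int_0^\infty g(C/x^2)\,dx=2\pi\sqrt C~.
\end{equation}
To evaluate the last integral, put $x=u\sqrt C$.
The two terms of $g(u^{-2})$ have equal integrals, by $u\mapsto1/u$, and integration by parts gives $\int_0^\infty\log(1+u^{-2})\,du=\int_0^\infty2(1+u^2)^{-1}du=\pi$.
If $j^2p_j\to0$, then the first integrand in \eqref{eq:integral} tends to $0$ for each $x>0$, and dominated convergence applies again.
\end{proof}

\section{Minimax Optimality}\label{sec:minimax}

As in~\cite{mesner}, the lower bound compares two distributions.
We use the standard chi-square form of that argument (cf.~\cite{brownlow}), which needs only the Cauchy--Schwarz inequality.
The pair is chosen so that, for large $n$, it lies in $\mathcal P_C$ for any given $C>6/\pi^2$.

\begin{prop}[Lower Bound]\label{prop:lower}
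Let $C>6/\pi^2$ and $n\ge(C-6/\pi^2)^{-2}$.
For every estimator $f=f(\mathbf X_n)$,
\begin{equation*}
  R:=\sup_{p\in\mathcal P_C}\E_p\brac{(f-H(p))^2}\ge\frac1{36n}~.
\end{equation*}
\end{prop}

\begin{proof}
Let $z_j:=6/(\pi^2j^2)$, $t:=n^{-1/2}$, and $q:=(1-t)z+t\delta_1$, where $\delta_1$ is the point mass at $1$.
Since $z_1+t\le C$, both $z$ and $q$ belong to $\mathcal P_C$.
Nonnegativity of $\KL(q,z)$ gives $H(q)\le-\sum_jq_j\log z_j=(1-t)H(z)-t\log z_1$, and so
\begin{equation*}
  H(z)-H(q)\ge t\sum_jz_j\log\frac{z_1}{z_j}\ge t(1-z_1)\log4\ge\frac t2~.
\end{equation*}
Also $\sum_jq_j^2/z_j=1+t^2(1/z_1-1)\le1+1/n$.
The likelihood ratio $\Lambda:=\prod_iq(X^{(i)})/z(X^{(i)})$ therefore satisfies $\E_z\Lambda^2\le(1+1/n)^n\le4$.
By the triangle and Cauchy--Schwarz inequalities,
\begin{equation*}
  \frac1{2\sqrt n}\le H(z)-H(q)
  \le\E_q|f-H(q)|+\E_z\brac{\Lambda\,|f-H(z)|}
  \le3\sqrt R~.\qedhere
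\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The first inequality is Proposition~\ref{prop:lower}, and the second holds because $\hat H$ is an estimator.
For the third, let $p\in\mathcal P_C$ and $n\ge1$.
The oracle is an i.i.d.\ average with mean $H$, so $\sqrt n\,\norm{H^*-H}=\sigma$.
By Proposition~\ref{prop:oracle} and Lemma~\ref{lem:tails},
\begin{equation*}
  \sqrt n\,\norm{\hat H-H}
  \le\sigma+\sqrt{v_n}+\frac{B_n}{\sqrt n}+\sqrt2
  \le2\sqrt{26}\,C^{1/3}+2\pi\sqrt C+\sqrt2
  \le20\sqrt C~,
\end{equation*}
where the last step uses $C>0.6$.
\end{proof}

\section{Semiparametric Efficiency}\label{sec:clt}

For Theorem~\ref{thm:minimax} it was enough that the right side of \eqref{eq:oracle} be bounded.
Under the stronger tail condition it tends to zero.

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
We have $p\in\mathcal P_C$ for $C:=\sup_jj^2p_j<\infty$.
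Lemma~\ref{lem:tails} gives $\sigma^2<\infty$, $v_n\to0$, and $B_n/\sqrt n\to0$.
Hence $\sqrt n\,\norm{\hat H-H^*}\to0$ by Proposition~\ref{prop:oracle}.
With $\varphi(x):=-\log p(x)-H$, it follows that
\begin{equation}\label{eq:linear}
  \sqrt n\,(\hat H-H)=\frac1{\sqrt n}\sum_{i=1}^n\varphi\paren{X^{(i)}}+o_P(1)~.
\end{equation}
The summands are i.i.d.\ with mean $0$ and variance $\sigma^2$.
The classical central limit theorem and Slutsky's lemma finish the proof.
\end{proof}

For completeness, we recall why \eqref{eq:linear} amounts to efficiency.
Let $h$ be bounded with $\E h(X)=0$.
For small $|t|$, the distribution $p^{(t)}:=(1+th)p$ still has $o(j^{-2})$ tails, and
\begin{equation*}
  H(p^{(t)})-H(p)=t\,\E[h(X)\varphi(X)]-\KL(p^{(t)},p)~,\qquad
  0\le\KL(p^{(t)},p)\le t^2\,\E[h(X)^2]~.
\end{equation*}
These scores $h$ form a dense linear subspace of the mean-zero functions in $L_2(p)$, so $\varphi$ is the efficient influence function and $\sigma^2$ is the efficiency bound.
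An estimator that is asymptotically linear in the efficient influence function is regular and attains this bound \cite[Lemma~25.23]{vdv}.

\section{Comparison with the Plug-In Estimator}\label{sec:plug}

Mesner proves that the plug-in is minimax rate-optimal, but leaves its central limit theorem and efficiency under $p_j=o(j^{-2})$ open \cite[Sec.~V]{mesner}.
Our argument does not distinguish between the two estimators.

\begin{cor}\label{cor:plug}
The upper bound of Theorem~\ref{thm:minimax} and all of Theorem~\ref{thm:clt} hold for any estimator $\widetilde H$ with
\begin{equation}\label{eq:band}
  \Hplug\le\widetilde H\le\Hplug+K/n~.
\end{equation}
In particular, they hold for the plug-in and for the Miller--Madow estimator $\Hplug+(K-1)/(2n)$.
For each such estimator, $n\,\E[(\widetilde H-H)^2]\to\sigma^2$ when $p_j=o(j^{-2})$.
\end{cor}

\begin{proof}
The definition of $\hat H$ was used only to establish \eqref{eq:band} in Lemma~\ref{lem:sandwich}.
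The last claim follows from
$\bigl|\sqrt n\,\norm{\widetilde H-H}-\sigma\bigr|\le\sqrt n\,\norm{\widetilde H-H^*}\to0$.
\end{proof}

\section{Conclusion and Future Work}

Both main theorems of~\cite{mesner} follow from the pathwise bound \eqref{eq:pathwise}, together with a two-point lower bound and the classical central limit theorem.
The only combinatorial fact needed is that a multinomial probability is at most one.
It takes the place of the moment identities, the dilogarithm evaluation, and the covariance estimates of \cite[Sec.~II and Apps.~A--C]{mesner}.

Those calculations also yield finer information that the main theorems do not need and that we do not recover, namely the exact bias and the expansion $\var[\hat H]=\sigma^2/n+\mathcal O(n^{\alpha-2}\log n)$ for $p_j\lesssim j^{-1/\alpha}$ with $0<\alpha<1$.
Likewise, Corollary~\ref{cor:plug} settles the efficiency of the plug-in but not the variance remainder proposed in \cite[Conj.~V.1]{mesner}.
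On the other hand, \eqref{eq:pathwise} involves only an i.i.d.\ sum and a variable with an exponential tail, which makes it a natural starting point for finite-sample confidence bounds on infinite alphabets.

\end{document}
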